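# A Direct Correctness Proof for Clock-Translation and Phase-Portrait Approximation of Probabilistic Hybrid Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the two correctness theorems of Assouramou and Desharnais for probabilistic hybrid automata. Replacing a solvable variable by a clock yields a bisimilar automaton. Splitting a finitely branching automaton along finite open covers of its invariants also yields a bisimilar automaton, and every phase-portrait approximation built on the split simulates the original. Both results follow from one elementary lemma on maps between state spaces, without using their non-probabilistic versions. The printed definitions need three repairs for the theorems to hold, and we state each of them.

## 1 Introduction

A probabilistic hybrid automaton describes a system whose variables evolve continuously and whose discrete changes of mode have random outcomes. A heater that may break when it is switched on is a typical example. Model-checking algorithms exist for restricted classes of such automata [4], so it is useful to transform a given automaton into one with simpler dynamics.

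Henzinger, Ho and Wong-Toi [3] introduced two such transformations for non-probabilistic systems. Assouramou and Desharnais extended them to probabilistic systems, with the following results [1, Theorems 3 and 4].

- The clock-translation with respect to a solvable variable is bisimilar to the original automaton.
- For a finitely branching automaton, the split along finite open covers is bisimilar to the original, and any linear phase-portrait approximation built on the split simulates the original.

Their method removes the probabilities, applies a theorem of [3] to the resulting automaton, restores the probabilities, and compares the distributions by rearranging multiple sums.

In this paper, we prove both results directly. Clock-translation and splitting rename the branches of a distribution and leave their weights alone. It is therefore enough to check that a map back to the original automaton sends the outcome of each branch to the right state. Flows are handled by uniqueness of solutions in the first case and by compactness in the second. No theorem of [1] or [3] is used.

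Three points of the printed definitions must be repaired: weak flow transitions, the translation of predicates, and the distributions of the split. Remarks 1–3 describe each repair and why it is needed. The proofs do not depend on these remarks.

## 2 Probabilistic hybrid automata and simulation

This section recalls the model of [1]. A *distribution* on a set $C$ is a function $\mu:C\to[0,1]$ of total sum at most $1$. We identify an element $s$ with the distribution $\delta_s$ that gives it probability $1$. The *image* of $\mu$ under a map $\pi$ is defined by $(\pi\mu)(W):=\mu(\pi^{-1}(W))$.

Let $\mathbb R_*:=\mathbb R\cup\{*\}$, where $*$ stands for "unchanged". For $d\in\mathbb R_*^X$ and $z\in\mathbb R^X$, the valuation $d[z]$ is obtained by replacing each $*$ in $d$ with the corresponding coordinate of $z$.

**Definition 1** [1]. A *probabilistic hybrid automaton* (PHA) $H$ has finite sets $V$ of modes, $X$ of variables and $\mathrm{Act}$ of actions, together with:

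- for each mode $v$, sets $\mathrm{Init}(v)\subseteq\mathrm{Inv}(v)\subseteq\mathbb R^X$ and a predicate $\mathrm{Flow}(v)$ on the variables and their derivatives;
- for each mode $v$ and action $a$, a finite set $\mathit{prob}(v,a)$ of distributions on $V\times\mathcal P(\mathbb R_*^X)$;
- for each $v$, $a$ and $\mu\in\mathit{prob}(v,a)$, a precondition $\mathit{pre}(\mu)\subseteq\mathbb R^X$ and postconditions $\mathit{pos}(\mu,v')\subseteq\mathbb R^X$, $v'\in V$.

The elements $b=(v_b,\mathsf{post}_b)$ of the support of $\mu$ are its *branches*. A distribution of the silent action $\tau$ must give probability $1$ to a single branch $(v',\{d\})$. The PHA is *finitely branching* if all supports and all sets $\mathsf{post}_b$ are finite.

The set of *states* is $S_H:=\{(v,z)\mid z\in\mathrm{Inv}(v)\}$, and $(v,z)$ is *initial* if $z\in\mathrm{Init}(v)$. There are two kinds of *steps*.

*Flows.* A *trajectory* of $v$ is a differentiable map $\gamma:[0,\sigma]\to\mathrm{Inv}(v)$, with $\sigma>0$, that satisfies $\mathrm{Flow}(v)$ on $(0,\sigma)$. It gives a step $(v,\gamma(0))\xrightarrow{\sigma}(v,\gamma(\sigma))$. Every state also has the idle step $s\xrightarrow{0}s$.

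*Jumps.* Let $(v,z)$ be a state, $\mu\in\mathit{prob}(v,a)$ and $z\in\mathit{pre}(\mu)$. A *choice* selects one $d_b\in\mathsf{post}_b$ for each branch $b$, whose *outcome* is then $s_b:=(v_b,d_b[z])$. The choice is *admissible* if $d_b[z]\in\mathit{pos}(\mu,v_b)\cap\mathrm{Inv}(v_b)$ for every $b$. Each admissible choice gives a step
$$(v,z)\xrightarrow{a}\sum_b\mu(b)\,\delta_{s_b}.$$

**Example 1.** The thermostat of [1] has modes ON and OFF, with invariant $1\le x\le3$ and flows $\dot x=5-x$ and $\dot x=-x$ respectively. In a third mode, DOWN, $x$ stays at $0$. The initial state is $(\mathrm{ON},2)$. From $(\mathrm{ON},3)$, action *off* has the single branch $(\mathrm{OFF},\{3\})$. From $(\mathrm{OFF},1)$, action *on* has the branches $(\mathrm{ON},\{1\})$ and $(\mathrm{DOWN},\{0\})$, of weights $0.9$ and $0.1$.

A silent jump leads to a single state and takes no time, so **we label it $0$ instead of $\tau$**. A label $\ell$ is then a duration or a visible action. *Weak transitions* are defined as follows. We write $s\overset{\sigma}{\Rightarrow}s'$ if a finite sequence of steps, labelled by durations of sum $\sigma$, leads from $s$ to $s'$. For a visible action $a$, we write $s\overset{a}{\Rightarrow}\rho$ if $s\overset{0}{\Rightarrow}s'\xrightarrow{a}\rho$ for some $s'$.

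**Definition 2** [1]. A relation $R\subseteq S_{H_1}\times S_{H_2}$ is a *simulation* of $H_1$ by $H_2$ if:

- each initial state of $H_1$ is related to some initial state of $H_2$;
- whenever $s_1\mathrel Rs_2$ and $s_1\overset{\ell}{\Rightarrow}\rho_1$, there is $s_2\overset{\ell}{\Rightarrow}\rho_2$ with $\rho_1(U)\le\rho_2(R(U))$ for all $U\subseteq S_{H_1}$.

It is a *bisimulation* if $R^{-1}$ is a simulation too.

Here $R(U)$ is the set of states related to a member of $U$. When $\ell$ is a duration, the inequality just says that the two arrival states are related.

**Remark 1.** The weak flow transitions displayed in [1] alternate flows with $\tau$-steps. We also allow consecutive flows, as if every state had a stuttering $\tau$-step. Without this, a split need not be bisimilar to the original. Take one mode with invariant $\mathbb R$, initial value $0$, flow $\dot x\in\{-1,1\}$, and one visible action enabled only at $0$. Its split along the trivial cover (Section 3.2) can move to $1$, take a silent step, and be back at $0$ at time $2$. Since derivatives have the intermediate value property, a single flow of duration $2$ ends at $\pm2$, where the action is disabled.

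## 3 Correctness of the two transformations

Both transformed automata come with a map back to the original one. The following lemma says what has to be checked about it. It is a form of a standard principle [2, 6, 7].

**Lemma 1.** *Let $K$ and $H$ be PHAs, and let $\pi:S_K\to S_H$ map the initial states of $K$ onto those of $H$. Suppose that every state $s$ of $K$ satisfies:*

- ***(Projection)*** *if $s\xrightarrow{\ell}\rho$, then $\pi(s)\xrightarrow{\ell}\pi\rho$;*
- ***(Lifting)*** *if $\pi(s)\xrightarrow{\ell}\rho'$, then $s\overset{\ell}{\Rightarrow}\rho$ for some $\rho$ with $\pi\rho=\rho'$.*

*Then the graph of $\pi$ is a bisimulation.*

**Proof.** In a weak transition, every step before the last leads to a single state. Applying the hypotheses one step at a time therefore extends both of them to weak transitions. The inequalities required for the graph and for its inverse are
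$$\rho(U)\le(\pi\rho)(\pi(U))\qquad\text{and}\qquad(\pi\rho)(W)\le\rho(\pi^{-1}(W)).$$
The first holds because $U\subseteq\pi^{-1}(\pi(U))$. The second is an equality by definition. $\Box$

To apply the lemma to jumps, it suffices to compare outcomes, since
$$\pi\Big(\sum_b\mu(b)\,\delta_{s_b}\Big)=\sum_b\mu(b)\,\delta_{\pi(s_b)}.\tag{1}$$
This holds whether or not the outcomes are distinct. No other computation with probabilities will be needed.

### 3.1 Probabilistic clock-translation

Fix a variable $x$ and write valuations as pairs $(x,y)$, where $y$ collects the other variables. We call $x$ *solvable* if the following conditions hold.

1. Each $\mathrm{Flow}(v)$ has the form $(\dot x=f_v(x))\wedge P_v(x)\wedge F_v(y,\dot y)$.
2. For each $v$ and $c\in\mathbb R$, the problem $\dot x=f_v(x)$, $x(0)=c$ has a solution $g_{v,c}$ on $[0,\infty)$, and this is its only solution on any interval $[0,\sigma]$.
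3. Each branch leaving $v$ has the form $(v',\{r\}\times Q)$ with $r\in\mathbb R_*$ and $Q\neq\emptyset$. If $r=*$, then $f_{v'}=f_v$.
4. The variable $x$ has finitely many initial values.

Distributions that can never be fired may be deleted before checking condition 3. Condition 4 is part of the assumption in [1] that the sets of starting values are finite. That paper also asks for strictly monotone solutions and for predicates built from comparisons $x\sim l$. Our proof needs neither.

The sets $D_v$ of *starting values* are the smallest sets such that $D_v$ contains:

- the initial values of $x$ in $v$;
- every real $r$ that occurs in a branch $(v,\{r\}\times Q)$;
- all of $D_{v_0}$, whenever a branch $(v,\{*\}\times Q)$ leaves $v_0$.

These sets are finite. For $t\ge0$, let $h_{v,c}(t,y):=(g_{v,c}(t),y)$. This map recovers $x$ from the time $t$ elapsed since it was set to $c$.

**Definition 3.** The *clock-translation* $T$ of $H$ has modes $(v,c)$ with $c\in D_v$, valuations $(t,y)$, and the actions of $H$. Its continuous part is
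$$\begin{aligned}
\mathrm{Init}_T(v,c)&:=\{(0,y)\mid(c,y)\in\mathrm{Init}(v)\},\\
\mathrm{Inv}_T(v,c)&:=h_{v,c}^{-1}(\mathrm{Inv}(v)),\\
\mathrm{Flow}_T(v,c)&:=(\dot t=1)\wedge P_v(g_{v,c}(t))\wedge F_v(y,\dot y).
\end{aligned}$$
Each $\mu\in\mathit{prob}(v,a)$ gives $\mu_c\in\mathit{prob}_T((v,c),a)$, obtained by keeping the weights and renaming the branches:
$$(v',\{r\}\times Q)\longmapsto\begin{cases}((v',r),\{0\}\times Q)&\text{if }r\in\mathbb R,\\((v',c),\{*\}\times Q)&\text{if }r=*.\end{cases}$$
Its conditions are
$$\mathit{pre}(\mu_c):=h_{v,c}^{-1}(\mathit{pre}(\mu)),\qquad\mathit{pos}(\mu_c,(v',c')):=h_{v',c'}^{-1}(\mathit{pos}(\mu,v')).$$

The renaming is injective, so $\mu_c$ is a distribution of the same mass as $\mu$, and $T$ is a PHA. This is Corollary 1 of [1].

**Remark 2.** If $g_{v,c}$ is strictly monotone, the inverse image of a comparison $x\sim l$ is an interval of values of $t$. For $l\neq c$, it is the interval given by the table $\alpha_c$ of [1]. Two printed rules depart from inverse images, and each would make Theorem 1 false.

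- For $l=c$, the table sends $x\le c$ and $x\ge c$ to the same constraint, although exactly one of them holds for $t>0$.
- An invariant violated by $c$ is replaced by *false*. This loses a mode with invariant $x\ge1$ that is entered without a reset after $x$ has grown from $c=0$.

Definition 3 uses inverse images in these two cases as well.

**Example 2.** For the thermostat, $D_{\mathrm{ON}}=\{1,2\}$ and $g_{\mathrm{ON},c}(t)=5-(5-c)e^{-t}$. The invariant becomes $0\le t\le\ln2$ in mode $(\mathrm{ON},1)$ and $0\le t\le\ln\frac32$ in mode $(\mathrm{ON},2)$, as in Figure 2 of [1].

**Theorem 1.** *If $x$ is solvable in the PHA $H$, then $H$ is bisimilar to its clock-translation $T$ with respect to $x$.*

**Proof.** Let $\eta((v,c),(t,y)):=(v,h_{v,c}(t,y))$ for $t\ge0$. It maps states to states by the definition of $\mathrm{Inv}_T$. It maps initial states onto initial states because $h_{v,c}(0,y)=(c,y)$ and $D_v$ contains the initial values of $x$.

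Fix a state $s=((v,c),(t,y))$ and write $g:=g_{v,c}$. By Lemma 1, it is enough to show that the steps from $\eta(s)$ are exactly the images of the steps from $s$. Idle steps clearly correspond.

*Flows.* Along a trajectory from $s$, the first coordinate is $u\mapsto t+u$. Along a trajectory from $\eta(s)$, it is $u\mapsto g(t+u)$, the unique solution of $\dot x=f_v(x)$ starting at $g(t)$. On either side, a trajectory is thus determined by its other coordinates, a differentiable function $\xi$ with $\xi(0)=y$. The requirements on $\xi$ are the same on both sides:
$$(g(t+u),\xi(u))\in\mathrm{Inv}(v)\ \text{ on }[0,\sigma],\qquad P_v(g(t+u))\wedge F_v(\xi(u),\dot\xi(u))\ \text{ on }(0,\sigma).$$
For a given $\xi$, the map $\eta$ sends the end state in $T$ to the end state in $H$.

*Jumps.* The precondition of $\mu_c$ holds at $s$ exactly when that of $\mu$ holds at $\eta(s)$. On either side, a choice consists of one $q\in Q$ for each branch $(v',\{r\}\times Q)$ of $\mu$. The outcomes are:

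| | in $T$ | in $H$ |
|---|---|---|
| $r\in\mathbb R$ | $((v',r),(0,q[y]))$ | $(v',(r,q[y]))$ |
| $r=*$ | $((v',c),(t,q[y]))$ | $(v',(g(t),q[y]))$ |

In both rows, $\eta$ sends the left entry to the right one. In the first row this is because $g_{v',r}(0)=r$. In the second, $f_{v'}=f_v$ gives $g_{v',c}=g$. The invariants and postconditions of $T$ are inverse images of those of $H$, so the same choices are admissible on both sides. Equation (1) completes the proof. $\Box$

### 3.2 Probabilistic linear phase-portrait approximation

Let $H$ be a PHA whose distributions have finite support, for instance a finitely branching one. A *split function* $\theta$ gives each mode $v$ finitely many *cells* $\mathrm{inv}^v_1,\dots,\mathrm{inv}^v_{m_v}$, whose union is $\mathrm{Inv}(v)$, such that:

> **(C)** Each trajectory of $v$ can be cut into finitely many consecutive pieces, each of which lies, with its end points, in one cell.

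Condition (C) holds whenever the cells are open in $\mathrm{Inv}(v)$, as they are in the definition of [1]. Indeed, the sets $\gamma^{-1}(\mathrm{inv}^v_i)$ then form an open cover of the compact interval $[0,\sigma]$. By Lebesgue's number lemma, every sufficiently short subinterval lies in one of them. Condition (C) also makes precise the remark in [1] that other covers are acceptable if they preserve the evolution within a mode.

As in [1], we partition $\mathrm{Inv}(v)$ into the sets $\overline{\mathrm{inv}}^{\,v}_j:=\mathrm{inv}^v_j\setminus\bigcup_{k<j}\mathrm{inv}^v_k$.

**Definition 4.** The *split* $\theta(H)$ has modes $(v,i)$ with $1\le i\le m_v$, the variables of $H$, and actions $\mathrm{Act}\cup\{\tau\}$. Mode $(v,i)$ has invariant $\mathrm{inv}^v_i$, initial set $\mathrm{Init}(v)\cap\mathrm{inv}^v_i$ and flow condition $\mathrm{Flow}(v)$. It has two kinds of distributions.

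- *Copies.* Let $\mu\in\mathit{prob}(v,a)$, and let $\kappa$ assign an index $\kappa(b)\in\{1,\dots,m_{v_b}\}$ to each branch $b$. The distribution $\mu_\kappa$, of action $a$, keeps the weights of $\mu$ and renames $b$ to $((v_b,\kappa(b)),\mathsf{post}_b)$. Its conditions are
$$\mathit{pre}(\mu_\kappa):=\mathit{pre}(\mu)\cap\mathrm{inv}^v_i,\qquad\mathit{pos}(\mu_\kappa,(v',j)):=\mathit{pos}(\mu,v')\cap\overline{\mathrm{inv}}^{\,v'}_j.$$
- *Switches.* For each $j$, a silent distribution leads to $(v,j)$ and leaves the valuation unchanged. Its precondition is $\mathrm{inv}^v_i$ and its postcondition is $\mathrm{inv}^v_j$. If it coincides with a silent copy, these weaker conditions are the ones kept.

The renamings are injective and there are finitely many maps $\kappa$, so $\theta(H)$ is a PHA. This is the only use of finite supports.

**Definition 5.** A *phase-portrait approximation* $A$ of $H$ is obtained from a split $\theta(H)$ by enlarging initial sets, invariants, preconditions and postconditions, keeping $\mathrm{Init}_A\subseteq\mathrm{Inv}_A$, and by giving each mode $(v,i)$ a flow condition implied by $\mathrm{Flow}(v)\wedge\mathrm{inv}^v_i$. It is *linear* if its predicates are given by rational lower and upper bounds.

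The distributions are unchanged, so $A$ is a PHA too. This gives Corollary 2 of [1].

**Remark 3.** In place of the family $(\mu_\kappa)$, the construction in [1] uses one table $\mu_\theta$ that gives the full weight $\mu(b)$ to every copy of $b$. Its total weight can exceed $1$, so it need not be a distribution. Applied literally, the jump rule would also block it whenever a branch with a single update has two copies, since their postconditions are disjoint.

The proof of Theorem 4 in [1] shows the intended meaning. All copies of $b$ share one update $d_b$, and only the copy $j$ with $d_b[z]\in\overline{\mathrm{inv}}^{\,v_b}_j$ keeps its weight. The resulting jumps are exactly those of the $\mu_\kappa$. Definition 4 thus describes the intended transition system within Definition 1, at the cost of $\prod_b m_{v_b}$ distributions for each table. The approximations of [1] are then instances of Definition 5.

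**Example 3.** Cover the invariants of ON and OFF by $[1,2]$ and $[2,3]$. These cells are not open, but (C) holds because the trajectories are monotone. Replacing $\dot x=5-x$ by $3\le\dot x\le4$ on the first cell and by $2\le\dot x\le3$ on the second, and treating OFF likewise, gives a linear phase-portrait approximation.

**Theorem 2.** *Let $H$ be a PHA whose distributions have finite support, and let $\theta$ be a split function, for instance one given by finite open covers. Then $\theta(H)$ is bisimilar to $H$, and every phase-portrait approximation $A$ obtained from $\theta(H)$, linear or not, simulates $H$.*

The formula printed in Theorem 4 of [1] has the two automata in reverse order. The direction above is that of its wording and proof.

**Proof.** Let $\pi((v,i),z):=(v,z)$. Since the cells cover $\mathrm{Inv}(v)$, it maps initial states onto initial states. We check the hypotheses of Lemma 1 at a state $s=((v,i),z)$. Idle steps again correspond.

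*Projection.* A trajectory of $(v,i)$ is a trajectory of $v$. A switch projects to the idle step. A choice admissible for $\mu_\kappa$ at $s$ is admissible for $\mu$ at $\pi(s)$, and $\pi$ sends outcome to outcome, so (1) applies.

*Lifting.* Given a choice admissible for $\mu$ at $\pi(s)$, let $\kappa(b)$ be the index $j$ with $d_b[z]\in\overline{\mathrm{inv}}^{\,v_b}_j$. The same choice is admissible for $\mu_\kappa$ at $s$, and (1) applies again.

Given a trajectory from $\pi(s)$, cut it as in (C). For each piece in turn, switch to a cell that contains it and then follow it. Each switch is allowed, because the first point of the piece lies in both the current cell and the new one. This yields a weak transition from $s$ with the same duration and the same final valuation.

By Lemma 1, the graph $R$ of $\pi$ is a bisimulation. Finally, every state, initial state and step of $\theta(H)$ is also one of $A$, by Definition 5. Hence $R^{-1}$, a simulation of $H$ by $\theta(H)$, is also a simulation of $H$ by $A$. $\Box$

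## 4 Conclusion

With the repairs of Remarks 1–3, we have proved both theorems of [1] from one lemma. The proof dispenses with the two auxiliary non-probabilistic automata, the two theorems imported from [3], and the two computations with multiple sums. That the constructions produce PHAs is now visible from their definitions. The proof also shows that some hypotheses are unnecessary for correctness: monotonicity and simple predicates for clock-translation, and finite update sets for splitting and approximation. Questions of decidability are not addressed here.

We close by relating the argument to earlier work. The two transformations and the maps $\eta$ and $\pi$ are due to Henzinger, Ho and Wong-Toi [3], and we claim no new idea in the treatment of flows. The probabilistic model and the statements are due to Assouramou and Desharnais [1], whose proof is the only earlier one we know. The principle behind Lemma 1 appears as probabilistic step refinement in Stoelinga and Vaandrager [6], as coalgebra homomorphism in de Vink and Rutten [7], and as zigzag morphism in Desharnais, Edalat and Panangaden [2]. Sproston [5] lifts bisimulation-based abstractions from non-probabilistic to probabilistic hybrid automata. Zhang et al. [8] also pass through a non-probabilistic automaton, and our use of one distribution for each assignment of cells to branches is in the spirit of their finite abstraction.

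What this paper adds is the presentation of both transformations as renamings of branches, with silent jumps treated as steps of duration zero. This allows a single-step check to replace the passage through the non-probabilistic theory.
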